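# Error Growth under Repeated ZFP Compression of Floating-Point Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stored data may be decompressed and compressed again many times, so it matters whether the one-cycle error bounds for ZFP survive repetition. We study the fixed precision mode when nothing is done to the data between cycles. Let $k\ge16$ be the number of significand bits, $\beta$ the number of bit planes kept, and $d$ the dimension. We assume that the decoder rounds to nearest and, as in both IEEE formats, that the internal integers have at least $k+6$ bits. For $2d+8\le\beta\le k+1$, with at least $2d$ planes discarded, every block is stationary after two cycles. For $d\ge2$ and every $\beta$ from $k+3$ up to full precision, and for $d\ge4$ and $\beta=k+2$, we construct blocks whose error grows linearly for $2^{k-3}$ cycles. For fixed $d$, the worst relative error over all cycles, capped at one, then has order $2^{k-\beta}$, although one cycle costs only $O(2^{-\beta})$. If also $k\ge3d$ and at least $2d$ planes are discarded, this error equals $\min\{1,(15/4)^d2^{k-\beta}\}$ up to absolute constants.

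## 1. Introduction

Memory capacity and bandwidth limit many large computations, and lossy compression relieves both. The ZFP compressor [5] treats small blocks independently, which makes it usable as a working format for arrays. A block in such an array may pass through the compressor many times. The simplest stability question is what happens to a block that is decompressed and compressed repeatedly, with no computation in between.

Diffenderfer, Fox, Hittinger, Sanders, and Lindstrom [1] bounded the error of one cycle. Write $\epsilon_m=2^{1-m}$. If at least $2d$ bit planes are discarded, their Theorem 5.2 bounds the relative error in the maximum norm by
$$K_\beta\approx(15/4)^d\left(\tfrac83\epsilon_\beta+\epsilon_k\right).$$
Their stated motivation is the stability of repeated compression. Fox et al. [2, Theorem 3.3] later treated iterations with a Lipschitz advancement operator. For the identity operator, their bound adds one term $K_\beta\|x_j\|_\infty$ for each iterate $x_j$. Fox and Lindstrom [3] analyzed the statistical bias of one cycle and proposed corrections. These results do not decide whether the error actually accumulates on untouched data.

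Other codecs suggest that it should not. Repeated JPEG compression was observed to settle [4], and Si and Lyu [8] proved that it reaches a fixed point, using the orthogonality of the transform and nearest-point rounding. Related questions for single numbers go back to Matula's study of round-trip conversions [6] and to the work of Reiser and Knuth on drift [7].

We show that for ZFP the answer changes abruptly when $\beta$ passes the length of the significand.

- If $\beta\le k+1$, at least $2d$ planes are discarded, and one cycle has relative error at most $2/5$, then any number of cycles costs at most $12/5$ times the worst case of one (Theorem 5.1).
- If $d\ge2$ and $\beta\ge k+3$, or $d\ge4$ and $\beta=k+2$, then explicit blocks drift at a constant rate for $2^{k-3}$ cycles (Theorem 4.1). At these precisions the bound of [1] does not extend to repeated use, and the linear growth in [2] cannot be removed.
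- Theorem 5.4 gives the order of the total drift, capped at relative error one. In the range of $\beta$ covered by [1], and for $k\ge3d$, it also shows that the factor $(15/4)^d$ is sharp for the drift.

Thus keeping two more bit planes can raise the worst accumulated error by a factor of order $2^k$. We do not settle $\beta\ge k+2$ for $d=1$, or $\beta=k+2$ for $d\in\{2,3\}$.

Section 2 recalls the algorithm and Section 3 collects the lemmas we need. Section 4 constructs the drifting blocks, and Section 5 proves the upper bounds and the matching lower bound. Section 6 evaluates the results for the IEEE formats.

## 2. The ZFP Compression Cycle

A block is an array indexed by $\{0,1,2,3\}^d$. Its entries are *floats*, meaning binary numbers with $k$-bit significands. Overflow and underflow are ignored. All norms are maximum norms. The integer precision is $q$, and we assume throughout that
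$$k\ge16,\qquad q\ge k+6,\qquad 0\le\beta\le q+2 .$$
Single and double precision have $(k,q)=(24,30)$ and $(53,62)$.

| Symbol | Meaning |
|---|---|
| $m=q+2-\beta$ | number of discarded bit planes |
| $\sigma=(-1)^m$ | direction of the truncation bias |
| $e=e(x)=\lfloor\log_2\lVert x\rVert\rfloor$ | block exponent |
| $\lambda=2^{e-q+1}$ | value of one integer unit |
| $\Delta=2^m\lambda=2^{e+3-\beta}$ | quantization step |
| $\Gamma_d=(15/4)^d$ | norm of the inverse transform |

Of the eight steps described in [1], only three affect the values.

*Step 2.* A block $x\neq0$ is replaced by the integer block $\operatorname{trunc}(x/\lambda)$, with rounding toward zero.

*Step 3.* The following lifting $\tilde L$, read from left to right, is applied to every line $(a_0,a_1,a_2,a_3)$ of the block, one axis at a time. Here $r(s)=\lfloor s/2\rfloor$.
$$\begin{array}{llll}
a_0\leftarrow r(a_0+a_3),&a_3\leftarrow a_3-a_0,&a_2\leftarrow r(a_2+a_1),&a_1\leftarrow a_1-a_2,\\
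a_0\leftarrow r(a_0+a_2),&a_2\leftarrow a_2-a_0,&a_3\leftarrow r(a_3+a_1),&a_1\leftarrow a_1-a_3,\\
a_3\leftarrow a_3+r(a_1),&a_1\leftarrow a_1-r(a_3).
\end{array}$$
The resulting map is $\tilde L_d$. For $d=2$ we display blocks so that the rows are transformed first, and $u\otimes v$ is the matrix $(u_iv_j)$.

*Step 8.* The $m$ lowest negabinary digits of each coefficient are set to zero. We call this map $Q$.

*Decompression.* The map $\tilde L_d^{-1}$ visits the axes in reverse order and applies the lifting $\tilde L^{-1}$:
$$\begin{array}{llll}
a_1\leftarrow a_1+r(a_3),&a_3\leftarrow a_3-r(a_1),&a_1\leftarrow a_1+a_3,&a_3\leftarrow 2a_3-a_1,\\
a_2\leftarrow a_2+a_0,&a_0\leftarrow 2a_0-a_2,&a_1\leftarrow a_1+a_2,&a_2\leftarrow 2a_2-a_1,\\
a_3\leftarrow a_3+a_0,&a_0\leftarrow 2a_0-a_3.
\end{array}$$
The result is multiplied by $\lambda$ and converted to floats by a map $\operatorname{fl}$. We take $\operatorname{fl}$ to be the IEEE default, rounding to nearest with ties to even. In [1] this conversion is modeled by truncation. Appendix B shows that drift occurs in that model too.

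With exact halving, the two liftings become
$$L=\frac1{16}\begin{bmatrix}4&4&4&4\\5&1&-1&-5\\-4&4&4&-4\\-2&6&-6&2\end{bmatrix},\qquad
L^{-1}=\frac14\begin{bmatrix}4&6&-4&-1\\4&2&4&5\\4&-2&4&-5\\4&-6&-4&1\end{bmatrix}.$$
We have $\|L\|=1$ and $\|L^{-1}\|=15/4$, and we write $L_d=L^{\otimes d}$.

## 3. Definitions and Preliminary Lemmas

**Definition 3.1.** The integer cycle and the full cycle are
$$\Psi=\tilde L_d^{-1}\circ Q\circ\tilde L_d,\qquad \Phi x=\operatorname{fl}\big(\lambda\,\Psi(\operatorname{trunc}(x/\lambda))\big),\qquad \Phi0=0 .$$
The worst relative errors after $t$ cycles and over all cycles are
$$G_\beta(t)=\sup_{x\ne0}\frac{\|\Phi^tx-x\|}{\|x\|},\qquad G_\beta=\sup_tG_\beta(t).$$

Both quantities are nondecreasing in $d$. Indeed, the liftings exchange $(a,a,a,a)$ and $(a,0,0,0)$ exactly, so a block that is constant along additional axes evolves like its cross-section.

### 3.1. The quantizer

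Let $\eta(s)=\lfloor s+2/3\rfloor-s$. This function has period $1$, values in $(-1/3,2/3]$, and mean $1/6$. Its nonzero mean is the truncation bias studied in [3].

**Lemma 3.2.** *For every integer $c$,*
$$Q(c)=c+\sigma2^m\eta(\sigma2^{-m}c).$$
*In particular, $Q(c)=0$ if $|c|<2^m/3$, and $Q(c)=\sigma2^m$ if $2^m/3<\sigma c\le2^m$.*

*Proof.* For even $m$, the discarded digits represent a number between $-2(2^m-1)/3$ and $(2^m-1)/3$. For odd $m$, the limits are $-(2^m-2)/3$ and $(2^{m+1}-1)/3$. Hence $\sigma2^{-m}(Q(c)-c)\in(-1/3,2/3)$. This determines $Q(c)$, which is a multiple of $2^m$. ∎

### 3.2. Round-off in one cycle

**Lemma 3.3.**

(i) *For integer blocks, $\|\tilde L_da-L_da\|\le 3d/2$. If $a\in4\mathbb Z^4$, then components $0$ and $2$ of $\tilde La$ are exact.*

(ii) *For $x\ne0$, the block $y=\lambda\Psi(\operatorname{trunc}(x/\lambda))$ satisfies $\|y-x\|<4\Gamma_d\Delta$. Consequently $\|\Phi x-x\|<8\Gamma_d\Delta$ and $G_\beta(1)\le32\Gamma_d\epsilon_\beta$.*

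*Proof.* We track the halvings as in [1, Section 4.3]. Let $\theta_1,\dots,\theta_6\in\{0,\frac12\}$ be the amounts lost in the six uses of $r$. Then $\tilde La-La$ equals
$$\Big(-\tfrac{\theta_1+\theta_2}2-\theta_3,\ \ \tfrac{\theta_2-5\theta_1}8+\tfrac{5\theta_4}4+\tfrac{\theta_5}2+\theta_6,\ \ \tfrac{\theta_1-\theta_2}2+\theta_3,\ \ \tfrac{\theta_1+3\theta_2}4-\tfrac{\theta_4}2-\theta_5\Big).$$
This vector has norm below $3/2$, and $\theta_1=\theta_2=\theta_3=0$ for $a\in4\mathbb Z^4$. Since $\|L\|=1$, part (i) follows.

For (ii), the error of the $\nu$th forward pass is amplified in the output by at most $(15/4)^\nu$, because the later factors $L$ cancel against factors of $L_d^{-1}$. These errors total at most $\frac32\cdot\frac{15}{11}\Gamma_d$.

In a backward pass, the first two assignments make errors of at most $1/2$ and $3/4$. Each reaches every output with coefficient $\pm1$. These errors total at most $\frac54\cdot\frac4{11}\Gamma_d$. Adding Steps 2 and 8 gives
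$$\|y-x\|\le\lambda\Big(1+\tfrac52\Gamma_d+\tfrac232^m\Gamma_d\Big)<4\Gamma_d\Delta .$$
Since $x_i$ is a float, $|\operatorname{fl}(y_i)-y_i|\le|x_i-y_i|$. Finally, $\Delta\le4\epsilon_\beta\|x\|$. ∎

### 3.3. Periods of the integer cycle

Put
$$b_0=(1,1,1,1),\quad b_1=(3,1,-1,-3),\quad b_2=(-1,1,1,-1),\quad b_3=(-1,5,-5,1),$$
and let $b_+=b_0+b_2=(0,2,2,0)$ and $b_-=b_0-b_2=(2,0,0,2)$. The vectors $Lb_0,\dots,Lb_3$ are the coordinate vectors multiplied by $1,2,1,4$.

Let $X_d$ be the integer span of the $d$-fold Kronecker products of $b_0,\dots,b_3$. Note that $64\mathbb Z^4\subset X_1$.

**Definition 3.4.** A *period* is a block $p\in X_d$ such that every entry of $L_dp$ is divisible by $2^m$. The periods form an additive group.

**Lemma 3.5.**

(i) *If $p$ is a period, then $\Psi(a+p)=\Psi(a)+p$ for every integer block $a$.*

(ii) *If $m\ge2d$ and all entries of $c$ are divisible by $2^m$, then $\tilde L_d^{-1}c=L_d^{-1}c$, and this block is a period.*

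*Proof.* The forward lifting applied to $b_j$ halves only even numbers. So does the backward lifting applied to $Lb_j$. Since $r(s+2s')=r(s)+s'$, every $b\in X_1$ satisfies
$$\tilde L(a+b)=\tilde La+Lb,\qquad \tilde L^{-1}(c+Lb)=\tilde L^{-1}c+b .$$
The vectors $b_j$ and $Lb_j$ are integral, so these identities extend, one axis at a time, to $\tilde L_d$, $\tilde L_d^{-1}$, and $b\in X_d$. By Lemma 3.2, $Q$ commutes with adding multiples of $2^m$. This proves (i). In (ii), the entries of $c$ are divisible by $4^d$, so $L_d^{-1}c\in X_d$, and the second identity applies. ∎

## 4. Blocks with Linear Error Growth

**Theorem 4.1.** *Suppose that $d\ge2$ and $k+3\le\beta\le q+2$, or that $d\ge4$ and $\beta=k+2$. Then there is a block $x\ne0$ with*
$$\|\Phi^tx-x\|\ge2t\,\epsilon_\beta\|x\|\qquad\text{for }0\le t\le2^{k-3}.$$
*In particular, $G_\beta\ge2^{k-1-\beta}$.*

The proof occupies this section. It suffices to treat $d=2$ in the first case and $d=4$ in the second. Since $\Delta>2\epsilon_\beta\|x\|$, it also suffices to show that some entry moves by at least $t\Delta$ in $t$ cycles.

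The main mechanism is as follows. Conversion to floats perturbs one coefficient by $3/8$ of a quantization step. By Lemma 3.2, the next compression enlarges this to a full step. The block is arranged so that the next conversion produces such a perturbation again.

### 4.1. The range $k+3\le\beta\le q$

Here $m\ge2$. Define
$$D_0=\begin{bmatrix}-1&-1&-3&-3\\1&1&3&3\\1&1&-1&3\\-1&-1&1&-3\end{bmatrix},\qquad
D_1=\begin{bmatrix}3&-1&1&1\\-3&1&-1&-1\\-3&1&3&-1\\3&-1&-3&1\end{bmatrix}.$$

**Lemma 4.2.** *For $m\ge2$,*
$$\Psi(\sigma2^{m-2}D_0)=\sigma2^m\,b_2\otimes b_0,\qquad \Psi(\sigma2^{m-2}D_1)=\sigma2^m\,b_2\otimes b_2 .$$

*Proof.* We must show that $Q$ sends coefficient $(2,0)$, respectively $(2,2)$, to $\sigma2^m$, and all other coefficients to zero. The exact transforms are
$$\frac{L_2D_0}4=\frac1{64}\begin{bmatrix}0&0&0&0\\-4&1&-4&6\\24&-10&-8&4\\8&-2&8&-12\end{bmatrix},\qquad
\frac{L_2D_1}4=\frac1{64}\begin{bmatrix}0&0&0&0\\4&-1&4&-6\\-8&-10&24&4\\-8&2&-8&12\end{bmatrix}.$$

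Let $m\ge4$. Up to sign, the rows of $4D_0$ and $4D_1$ are
$$(4,4,12,12),\quad(4,4,-4,12),\quad(12,-4,4,4),\quad(12,-4,-12,4).$$
On these vectors the lifting halves only even numbers, and it returns
$$(8,-3,0,-2),\quad(4,-2,-4,4),\quad(4,2,-4,-4),\quad(0,3,-8,2).$$
So the row pass is exact and leaves multiples of $4$ in columns $0$ and $2$. By Lemma 3.3(i), the distinguished coefficient is exactly $\frac38\sigma2^m$. Every other coefficient has modulus at most $\frac3{16}2^m+\frac32<\frac132^m$. Lemma 3.2 gives the claim.

The cases $m=2$ and $m=3$ are computed in Appendix A. ∎

Now put $v=\frac32(2^k,2^{k-1},2^k,2^{\beta-3})$ and
$$P=(2b_3-3b_2)\otimes b_3+b_3\otimes(b_2-b_0)=\begin{bmatrix}1&5&-5&3\\-17&35&-35&-3\\23&-65&65&-3\\-7&25&-25&3\end{bmatrix}.$$
Define
$$y^{(t)}=b_0\otimes v+\tfrac14P+\lceil t/2\rceil\,b_2\otimes b_0+\lfloor t/2\rfloor\,b_2\otimes b_2,\qquad x^{(t)}=y^{(t)}+\tfrac14D_{t\bmod2}.$$

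**Proposition 4.3.** *If $k+3\le\beta\le q$ and $0\le t<2^{k-3}$, then $\Phi(\sigma x^{(t)})=\sigma x^{(t+1)}$.*

*Proof.* The blocks $x^{(0)}-b_0\otimes v$ and $x^{(1)}-b_0\otimes v$ are
$$\begin{bmatrix}0&1&-2&0\\-4&9&-8&0\\6&-16&16&0\\-2&6&-6&0\end{bmatrix}\quad\text{and}\quad
\begin{bmatrix}0&0&-2&0\\-4&10&-8&0\\6&-15&18&0\\-2&5&-8&0\end{bmatrix},$$
and $x^{(t+2)}=x^{(t)}+b_2\otimes b_+$. For $t\le2^{k-3}$, the columns of $x^{(t)}$ therefore have the following properties.

- Columns $0$ and $2$ hold even integers in $(2^k,2^{k+1})$, where floats have spacing $2$. They are within $3/4$ of $y^{(t)}$.
- Column $1$ holds integers in $(2^{k-1},2^k)$, where the spacing is $1$. It is within $1/4$ of $y^{(t)}$.
- Column $3$ holds the float $3\cdot2^{\beta-4}$, where the spacing is at least $2$. It is within $3/4$ of $y^{(t)}$.

Hence $x^{(t)}=\operatorname{fl}(y^{(t)})$ and $e(x^{(t)})=\beta-3$. Thus $\lambda=2^{-m}$ and $\Delta=1$, and Step 2 is exact.

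The block $2^my^{(t)}$ is a period. Indeed, $v\in64\mathbb Z^4$, and each term of $P$ contains a factor $b_3$, so $L_2P$ is divisible by $4$. Lemmas 3.5 and 4.2 give
$$\Psi(\sigma2^mx^{(t)})=\sigma2^my^{(t)}+\Psi(\sigma2^{m-2}D_{t\bmod2})=\sigma2^my^{(t+1)} .$$
Since $\operatorname{fl}$ is an odd function, the proposition follows. ∎

Column $1$ changes by $\sigma b_2$ in every cycle. This proves Theorem 4.1 in the present range.

### 4.2. One discarded bit plane

Let $\beta=q+1$, so that $Q$ rounds down to an even integer. Put $v=3\cdot2^{k-1}(1,1,0,0)$ and
$$y^{(t)}=2^{q-2}\,b_0\otimes b_-+(v+b_1-2tb_0)\otimes b_+,\qquad x^{(t)}=y^{(t)}+(-1)^t(1,-1,0,0)\otimes b_+ .$$

**Proposition 4.4.** *If $\beta=q+1$ and $0\le t<2^{k-3}$, then $\Phi x^{(t)}=x^{(t+1)}$.*

*Proof.* The outer columns equal $2^{q-1}$, so $\lambda=1$ and $\Delta=2$. The four entries where $x^{(t)}$ and $y^{(t)}$ differ lie in $(2^{k+1},2^{k+2})$, where floats have spacing $4$. In these positions $x^{(t)}$ is a multiple of $8$ at distance $2$ from $y^{(t)}$. All other entries of $y^{(t)}$ are floats. Ties go to even, so $\operatorname{fl}(y^{(t)})=x^{(t)}$.

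The row pass sends $u\otimes b_+$ to $u\otimes(1,0,1,0)$ for every integer vector $u$. Moreover,
$$\tilde L(1,-1,0,0)=(-1,0,0,0),\qquad\tilde L(-1,1,0,0)=(-1,0,1,1),$$
and $Q$ sends both results to $(-2,0,0,0)$. Since $y^{(t)}$ is a period, $\Psi(x^{(t)})=y^{(t)}-2b_0\otimes b_+=y^{(t+1)}$. ∎

The entry in position $(3,1)$ decreases by $2\Delta$ per cycle, as required.

### 4.3. No discarded bit planes

When $\beta=q+2$, the map $Q$ is the identity, and the halvings alone drive the drift. Put
$$x(s)=\begin{bmatrix}-2^{q-1}&s&s&-2^{q-1}\\-1&1&1&-1\\-1&1&1&-1\\-1&s&s&-1\end{bmatrix}.$$

**Proposition 4.5.** *If $\beta=q+2$ and $0\le t\le2^{k-1}$, then $\Phi^tx(2^{k+2})=x(2^{k+2}-4t)$.*

*Proof.* Let $s$ be a multiple of $4$ with $2^{k+1}<s\le2^{k+2}$. Then $\lambda=\Delta=1$. Subtracting the period $\frac s4\,b_-\otimes b_+-2^{q-2}(1,0,0,0)\otimes b_-$ from $x(s)$ leaves the first matrix below. Applying $\tilde L_2$ and then $\tilde L_2^{-1}$ gives
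$$\begin{bmatrix}0&0&0&0\\-1&1&1&-1\\-1&1&1&-1\\-1&0&0&-1\end{bmatrix}\mapsto
\begin{bmatrix}-1&0&0&0\\0&0&0&0\\1&0&1&0\\0&0&0&0\end{bmatrix}\mapsto
\begin{bmatrix}-1&-3&-3&-1\\-1&1&1&-1\\-1&1&1&-1\\-1&-3&-3&-1\end{bmatrix}.$$
By Lemma 3.5, $\Psi$ changes each entry $s$ to $s-3$, which rounds to $s-4$. It changes $-2^{q-1}$ to $-2^{q-1}-1$, which rounds back to $-2^{q-1}$. The other entries are unchanged. ∎

No modification of the way discarded bit planes are rounded can remove this example, since none are discarded.

### 4.4. The value $\beta=k+2$

Let $d=4$ and $\mathbf 1=b_0^{\otimes4}$. Put $g=(1,-2,3,0)$, so that $b_0=b_3+2g$. Let $S$ be the sum of the four Kronecker products with one factor $b_3$ and three factors $g$. Define
$$A=6g^{\otimes4}+3S,\qquad x^{(t)}=A+(3\cdot2^{k-2}+t)\mathbf 1 .$$

**Proposition 4.6.** *If $\beta=k+2$ and $0\le t<2^{k-3}$, then $\Phi(\sigma x^{(t)})=\sigma x^{(t+1)}$.*

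*Proof.* We have $\|A\|\le2106<2^{k-3}$. So for $t\le 2^{k-3}$ the entries of $x^{(t)}$ are integers in $(2^{k-1},2^k)$. The spacing there is $1$, and $\Delta=1$. Also $m=q-k\ge6$.

Expand $\mathbf 1=(b_3+2g)^{\otimes4}$. The terms of $\frac38\mathbf 1$ with at most one factor $b_3$ sum to $A$. Each remaining product lies in $X_4$, because $2g=b_0-b_3$, and its transform is divisible by $16$. Hence $2^m(x^{(t)}-\frac38\mathbf 1)$ is a period.

The constant block $\frac38\sigma2^m\mathbf 1$ has one nonzero coefficient, which $Q$ sends to $\sigma2^m$. By Lemma 3.5, the output before conversion is $\sigma(x^{(t)}+\frac58\mathbf 1)$. This rounds to $\sigma(x^{(t)}+\mathbf 1)$. ∎

Every entry moves by one unit in the last place per cycle. This completes the proof of Theorem 4.1.

## 5. Error Bounds for Repeated Compression and Decompression

We first show that drift is impossible at lower precisions.

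**Theorem 5.1.** *Suppose that $\beta\le\min\{k+1,\,q+2-2d\}$ and $G_\beta(1)\le2/5$. The second condition holds whenever $\beta\ge2d+8$. Then*
$$\Phi^3=\Phi^2\qquad\text{and}\qquad G_\beta\le\tfrac{12}5\,G_\beta(1).$$

*Proof.* The sufficiency of $\beta\ge2d+8$ follows from Lemma 3.3(ii). Let $x\neq0$ and $x'=\Phi x$, which is also nonzero. We claim that
$$e(x')\le e(x)\quad\Longrightarrow\quad\Phi x'=x'. \tag{5.1}$$

Write $x'=\operatorname{fl}(y)$, with $y$ as in Lemma 3.3, and let $\lambda'$ be the integer unit of $x'$. Then $\lambda/\lambda'$ is an integer, so $y/\lambda'$ is a period by Lemma 3.5(ii). Rounding an integer to a float gives an integer. Therefore $\delta=(x'-y)/\lambda'$ is an integer block, and
$$\|\delta\|\le2^{e(x')-k}/\lambda'=2^{q-1-k}\le2^{m-2}.$$
Since $m\ge\max\{7,2d\}$, we have $2^m>18d$. Lemma 3.3(i) gives
$$\|\tilde L_d\delta\|\le2^{m-2}+3d/2<2^m/3,$$
so $\Psi(\delta)=0$. Hence $\Psi(x'/\lambda')=y/\lambda'$, which proves (5.1).

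If instead $e(\Phi x)>e(x)$, then $\|\Phi^2x\|\le(7/5)^2\|x\|<2\|x\|$ shows that $e(\Phi^2x)\le e(\Phi x)$. Now (5.1) applies with $\Phi x$ in place of $x$. In both cases $\Phi^3x=\Phi^2x$. The relative error is at most $(1+G_\beta(1))^2-1\le\frac{12}5G_\beta(1)$. ∎

At high precision, an entry stops moving once the floats near it are spaced widely enough. This limits the total drift.

**Theorem 5.2.** *Suppose that $2^{\beta-k}\ge128\Gamma_d$. Then $\|\Phi^tx\|=\|x\|$ for all $t$, entries of modulus at least $R=2^{k+3}\Gamma_d\Delta$ never change, and*
$$G_\beta(t)\le32\,\Gamma_d\,\epsilon_\beta\min\{t,\;3\cdot2^k\}.$$

*Proof.* A float of modulus at least $R$ is at distance at least $2^{-k}R=8\Gamma_d\Delta$ from every other float. By Lemma 3.3(ii), such an entry is restored exactly. Any other entry moves by less than $2^{-k}R$, so its new modulus is below $2R$.

The hypothesis says that $2R\le2^e$. Hence the norm is preserved, and with it $\Delta$ and $R$. By induction, the same statements hold in every cycle. Each entry thus moves by at most $\min\{2^{-k}Rt,3R\}$ in total. Now use $\Delta\le4\epsilon_\beta\|x\|$. ∎

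The next result shows that this bound has the right dependence on $d$ and $t$. We freeze all entries but one. The frozen entries spread the fractional parts of the coefficients so evenly that the bias $1/6$ acts on the free entry whatever its value.

**Theorem 5.3.** *There is an absolute constant $d_0\ge2$ with the following property. If $d\ge d_0$, $k\ge3d$, $\beta\le q+2-2d$, and $2^{\beta-k}\ge256\Gamma_d$, then some block $x\neq0$ satisfies*
$$\|\Phi^tx-x\|\ge\tfrac27\,\Gamma_d\,\epsilon_\beta\min\{t,\;2^{k+1}\}\,\|x\|\qquad\text{for all }t\ge0 .$$

*Proof.* Let $U$ be the power of two in $[16\Gamma_d,32\Gamma_d)$, and let $i^*=(1,\dots,1)$. Set $x_{i^*}=0$ and $x_{(3,\dots,3)}=2^{\beta-3}$. In all other positions set $x_i=Uz_i$, where the $z_i$ are independent and uniform on $\{2^{k-1},\dots,2^k-1\}$.

Then $\|x\|=2^{\beta-3}$ and $\Delta=1$. By Theorem 5.2, only the entry at $i^*$ can ever change. Denote its current value by $s$. It is always a multiple of $\lambda$, so Step 2 is exact.

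*The update of the free entry.* Let $\phi=L_dx$ for the initial block. The exact coefficients of the current block are $\phi_j+\ell_js$, and $s=\sum_jw_j(\phi_j+\ell_js)$, where
$$\ell_j=(L_d)_{j,i^*}=4^{-d}\,4^{-n_1}(3/2)^{n_3},\qquad w_j=(L_d^{-1})_{i^*,j}=2^{-n_1}(5/4)^{n_3}.$$
Here $n_1$ and $n_3$ count the ones and threes in $j$. We have
$$\sum_jw_j=\Gamma_d,\qquad\sum_jw_j^2=(61/16)^d .$$
Group the indices into classes $\tau$ according to $(n_1,n_3)$. There are at most $(d+1)^2$ classes. On each class $\ell_j$ is constant, and $w_j$ has a constant value $w_\tau$.

The computed coefficients $\tilde c_j$, scaled by $\lambda=2^{-m}$, differ from $\phi_j+\ell_js$ by at most $\rho=\frac32d\,4^{-d}$. Let $y$ be the output at $i^*$ before conversion. Lemmas 3.2 and 3.5(ii) give
$$\sigma(y-s)\ge\sum_jw_j\,\eta(\sigma\tilde c_j)-\rho\Gamma_d .$$

Write $\chi(u)=\exp(2\pi\mathrm iu)$. Fix a real trigonometric polynomial $f(u)=\sum_{|h|\le H}f_h\chi(hu)$ with $f\le\eta$ and $f_0\ge0.16$. One exists by uniform approximation of a continuous minorant of $\eta$, and it depends on none of our parameters. Replacing $\eta$ by $f$ and summing class by class yields
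$$\sigma(y-s)\ge\big(f_0-(1+\|f'\|)\rho\big)\Gamma_d-Z, \tag{5.2}$$
where
$$Z=\sum_{0<|h|\le H}|f_h|\sum_\tau w_\tau\Big|\sum_{j\in\tau}\chi(h\phi_j)\Big| .$$
The quantity $Z$ does not depend on $s$.

*The size of $Z$.* Let $j\ne j'$ lie in one class, and choose an axis $\nu$ with $j_\nu\ne j'_\nu$. Let $i$ be obtained from $i^*$ by changing coordinate $\nu$ to $0$. The entrywise ratio of columns $0$ and $1$ of $L$ is $\mu=(1,5,-1,-\frac13)$. So the coefficient of $z_i$ in $h(\phi_j-\phi_{j'})$ is
$$\xi=hU\ell_j\,(\mu_{j_\nu}-\mu_{j'_\nu}).$$
Up to sign, the last factor is one of $2,4,6,\frac23,\frac43,\frac{16}3$. For $0<|h|\le H$, the $2$-adic valuation of $\xi$ is therefore at most $\log_2(16HU/4^d)$. This is negative for large $d$, because $U<32(15/4)^d$. Hence $\xi\notin\mathbb Z$.

On the other hand, $16^dL_d$ is an integer matrix, and $16^d$ divides $2^{k-1}U$ since $k\ge3d$. So $2^{k-1}\xi\in\mathbb Z$. Averaging over $z_i$ now gives $\mathbb E\,\chi(h(\phi_j-\phi_{j'}))=0$. It follows that
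$$\mathbb E\Big|\sum_{j\in\tau}\chi(h\phi_j)\Big|^2=|\tau| .$$
With $C=\sum_h|f_h|$, the Cauchy–Schwarz inequality gives
$$\mathbb EZ\le C\sum_\tau w_\tau|\tau|^{1/2}\le C(d+1)(61/16)^{d/2}=o(\Gamma_d).$$
For $d$ beyond an absolute constant, we may therefore fix a block with $Z\le\Gamma_d/100$. After increasing that constant, (5.2) gives $\sigma(y-s)\ge\gamma:=\Gamma_d/7$ in every cycle.

*Accumulation.* Put $u=\sigma s$. Initially $u=0$, and each cycle replaces $u$ by a float that is at least $\operatorname{fl}(u+\gamma)$. In particular, $u$ never decreases. The first cycle increases it by at least $\gamma/2$.

If $0<u<2^k\gamma$, the gap above $u$ is at most $2^{1-k}u<2\gamma$. So $\operatorname{fl}(u+\gamma)=u+a$ with $a>0$. The gap below $u+a$ is at most $a$, and hence the gap above it is at most $2a$. This forces $\gamma-a\le a$, that is, $a\ge\gamma/2$.

After $t$ cycles we thus have $u\ge\gamma\min\{t/2,2^k\}$. Dividing by $\|x\|=2^{\beta-3}$ finishes the proof. ∎

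We can now state the order of the accumulated error. Relative errors are capped at one, the level at which no accuracy remains.

**Theorem 5.4.** *Suppose that $d\ge2$ and $k+3\le\beta\le q+2$, or that $d\ge4$ and $\beta=k+2$. Then*
$$\tfrac12\,2^{k-\beta}\le\min\{1,G_\beta\}\le192\min\{1,\Gamma_d\,2^{k-\beta}\}.$$
*If also $k\ge3d$ and $\beta\le q+2-2d$, then*
$$\min\{1,G_\beta\}\ge c\,\min\{1,\Gamma_d\,2^{k-\beta}\}$$
*with an absolute constant $c>0$.*

*Proof.* The first lower bound is Theorem 4.1. The upper bound follows from Theorem 5.2 when $2^{\beta-k}\ge128\Gamma_d$. Otherwise its right side exceeds one.

For the last claim, suppose first that $d<d_0$ or $2^{\beta-k}<256\Gamma_{d_0}$. Then $\min\{1,\Gamma_d2^{k-\beta}\}\le256\Gamma_{d_0}2^{k-\beta}$, and the first lower bound suffices.

Otherwise let $d'$ be the largest integer in $[d_0,d]$ with $256\Gamma_{d'}\le2^{\beta-k}$. Theorem 5.3 and monotonicity in the dimension give $G_\beta\ge\Gamma_{d'}2^{k-\beta}$. If $d'=d$, this proves the claim. If $d'<d$, maximality gives $\Gamma_{d'}2^{k-\beta}>1/960$. ∎

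The constant $c$ from this proof is very small. In the dimensions used in practice, the explicit bounds of Section 4 are the informative ones.

## 6. Examples in the IEEE Formats

The table evaluates Theorem 5.1 with Lemma 3.3, Theorem 4.1, and Proposition 4.5 for $d=2$. Its entries are proved bounds for the algorithm of Section 2. They are not measurements from the software.

| Format | $\beta$ | Worst relative error | Number of cycles |
|---|---|---|---|
| single | 25 | below $2^{-13}$ | any |
| single | 27 | at least $2^{-4}$ | $2^{21}$ |
| single | 32 | at least $2^{-4}$ | $2^{23}$ |
| double | 54 | below $2^{-42}$ | any |
| double | 56 | at least $2^{-4}$ | $2^{50}$ |
| double | 64 | at least $2^{-7}$ | $2^{52}$ |

In single precision with all 32 planes kept, four entries of the block in Proposition 4.5 lose one unit in the last place per cycle. They fall from $2^{26}$ to $2^{25}$ in about eight million cycles. In double precision the full drift takes impractically long, but its constant rate applies from the first cycle.

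The block exponent is constant along each orbit constructed in Section 4. The same orbits therefore occur under any rule that chooses $\beta$ from the block exponent, whenever it selects one of these precisions.

## 7. Conclusion

The one-cycle analysis of ZFP extends to unlimited recompression, with a factor of at most $12/5$, for $\beta\le k+1$ under the hypotheses of Theorem 5.1. For $d\ge2$ and $\beta\ge k+3$ it does not: the error can accumulate for on the order of $2^k$ cycles. When $d\ge4$ and Theorem 5.1 applies at $\beta=k+1$, the transition is exactly at $\beta=k+2$. This includes four-dimensional arrays in double precision. For unchanged data that will be recompressed many times, capping $\beta$ at $k+1$ therefore prevents the drift.

Two cases remain open: $d=1$ with $\beta\ge k+2$, and $d\in\{2,3\}$ with $\beta=k+2$. We also do not know whether an unbiased quantizer, as in [3], prevents drift when some planes are discarded. Proposition 4.5 shows that it cannot do so at full precision.

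## Appendix A. The Cases $m=2$ and $m=3$ of Lemma 4.2

Each line shows the block after the row pass and after the column pass. For $m=2$, the inputs are $D_0$ and $D_1$:
$$D_0\mapsto\begin{bmatrix}-2&1&0&0\\2&0&0&-1\\1&0&-1&1\\-1&1&1&-1\end{bmatrix}\mapsto\begin{bmatrix}-1&0&-1&-1\\0&0&0&1\\\mathbf 2&0&0&1\\1&0&1&-1\end{bmatrix},$$
$$D_1\mapsto\begin{bmatrix}1&1&-1&-1\\-1&0&1&1\\0&0&2&-1\\0&1&-2&0\end{bmatrix}\mapsto\begin{bmatrix}-1&0&-1&-1\\0&0&0&0\\0&0&\mathbf 2&1\\0&0&0&1\end{bmatrix}.$$
For $m=3$, the inputs are $-2D_0$ and $-2D_1$:
$$-2D_0\mapsto\begin{bmatrix}4&-1&0&-1\\-4&2&0&1\\-2&1&2&-2\\2&-1&-2&2\end{bmatrix}\mapsto\begin{bmatrix}0&0&0&-1\\1&1&1&-1\\\mathbf{-3}&1&1&0\\-1&0&-1&2\end{bmatrix},$$
$$-2D_1\mapsto\begin{bmatrix}-2&-1&2&2\\2&1&-2&-2\\0&2&-4&1\\0&-1&4&-1\end{bmatrix}\mapsto\begin{bmatrix}0&0&0&-1\\0&0&0&1\\1&1&\mathbf{-3}&0\\1&0&1&-1\end{bmatrix}.$$
In each case the bold entry $c$ satisfies $2^m/3<\sigma c\le2^m$, and all other entries have modulus below $2^m/3$. Lemma 3.2 applies.

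## Appendix B. Conversion by Truncation

**Proposition B.1.** *If $\operatorname{fl}$ is replaced by truncation toward zero, as in [1], the conclusion of Theorem 4.1 holds for all $d\ge2$ and $k+2\le\beta\le q+2$.*

*Proof.* For $\beta=q+2$, the proof of Proposition 4.5 is unchanged. Otherwise $m\ge1$. Put
$$z^{(t)}=\tfrac12(b_1+b_0)+(t-3\cdot2^{k-2})b_0 .$$
For $\beta=k+2$, take $b=b_0$ and $x^{(t)}=z^{(t)}\otimes b$. For $\beta\ge k+3$, take $b=b_+$ and $x^{(t)}=z^{(t)}\otimes b+2^{\beta-4}b_0\otimes b_-$. Let $V=b_0\otimes b$.

For $t\le2^{k-3}$ we have $\Delta=1$, and $2^m(x^{(t)}-\frac12V)$ is a period. Lemma 3.2 gives $\Psi(\sigma2^{m-1}V)=\sigma2^mV$. So the output for $\sigma x^{(t)}$ before conversion is $\sigma(x^{(t)}+\frac12V)$.

Wherever $V_i\ne0$, the entry $x^{(t)}_i$ is a negative float, and the spacing there is $V_i$. Truncation toward zero therefore returns $\sigma(x^{(t)}+V)=\sigma x^{(t+1)}$. ∎

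The results of Section 5 are stated only for rounding to nearest.
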